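# Automatic Learning of Unions of Three or More Languages from Classes Containing All Singletons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automatic learner updates its memory and its hypothesis by a function whose graph is recognised by a finite automaton. Let $\mathcal L$ be an automatic class which contains all singletons of its domain, and let $k\ge3$. It is shown that the unions of at most $k$ members of $\mathcal L$ are automatically learnable from positive data if and only if they satisfy Angluin's tell-tale condition and $\mathcal L$ satisfies a combinatorial condition, called narrowness, which does not depend on $k$. This criterion is decidable. When it holds, the learner can be chosen consistent, with memory bounded by the length of the longest datum plus a constant. In particular, if the unions of three members of such a class are automatically learnable, then so are the unions of any bounded number of members, provided that they are learnable at all. The number three cannot be replaced by two.

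## 1 Introduction

This paper is about learning in the limit from positive data [8], in the setting where both the class and the learner are given by finite automata [10]. Without the restriction on the learner, the situation is well understood. An automatic class is learnable exactly when it satisfies Angluin's tell-tale condition [1], and this can be decided [10]. Wright [13, 15] showed that finite elasticity, a sufficient condition for learnability, passes from a class to its bounded unions. Neither condition is sufficient for automatic learners, which cannot store all the data they have seen. Jain, Luo and Stephan [10] showed that the tell-tale condition does suffice if the alphabet is unary or if every datum is presented infinitely often.

Case, Jain, Le, Ong, Semukhin and Stephan [5] studied unions in this model. They considered the class $\mathcal P_n$ of erasing pattern languages generated by patterns whose variables are not repeated and occur among the last $n$ symbols. For alphabets with at least three letters, they gave an automatic learner for the unions of two members of $\mathcal P_n$. They also found a class of patterns with character variables whose unions of two members have no automatic learner. They asked whether their positive result extends to three or more members. Behind this lies a general question: what decides whether the unions formed from an automatic class are automatically learnable?

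We answer this question for unions of three or more languages and for every automatic class which contains all singletons, as the two classes just mentioned do. Call a finite set of words *split* if, at some position, the words have pairwise different prefixes and pairwise different suffixes. Call a class *narrow* if there is a bound on the size of split sets in which each word can be omitted, and all the others covered, by a union of two members of the class. The main result, Theorem 17, has the following content for classes with all singletons and for $k\ge3$.

- The unions of at most $k$ members are automatically learnable iff they satisfy the tell-tale condition and the class is narrow.
- This is decidable from automata for the class.
- For these unions, consistent automatic learners with word length memory are as powerful as automatic learners with unbounded memory.

Thus any obstacle which is specific to automatic learners already appears with three languages. It need not appear with two (Example 20). As an application, all bounded unions from $\mathcal P_n$ are automatically learnable over every alphabet.

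The proofs use several earlier ideas. Applying Ramsey's theorem to unions goes back to Wright [15], and storing selected examples to Lange and Zeugmann [12]. The lower bound combines the counting of memory contents from [5, 10] with crossing sequences [9], which were applied to automatic functions in [6]. Our free sets and separated systems are the co-matchings and semi-ladders of [7].

The main difficulty is to decide narrowness. Boundedness questions about automatic relations can be undecidable, as Barceló, Figueira and Morvan [2] showed for the chromatic number. Infinite cliques can be detected by means of word combs [3, 14], but here one has to detect arbitrarily large finite configurations. We show that these can be rebuilt, by cutting and pasting, in a shape which a single word can encode.

The paper is organised as follows. Section 2 gives the model and defines narrowness. Section 3 constructs the learner for narrow classes, and Section 4 proves the lower bound for all other classes. Section 5 shows that narrowness is decidable. Section 6 combines these results and applies them to pattern languages.

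## 2 The Model

Positions in a word are numbered from $0$, and $x[s,t)$ is the factor of $x$ at the positions $s,\dots,t-1$. The convolution $\mathrm{conv}(x_1,\dots,x_r)$ writes several words on parallel tracks, padding the shorter ones with $\diamond$. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is.

An *automatic class* is a family $\mathcal L=\{L_\alpha:\alpha\in I\}$ of subsets of a regular domain $D\subseteq\Sigma^*$, such that $I$ is regular and the relation $x\in L_\alpha$ is automatic. It *contains all singletons* if $\{x\}\in\mathcal L$ for every $x\in D$.

**Fact 1 (Blumensath and Grädel [4], Khoussainov and Nerode [11]).** *A relation which is first-order definable from automatic relations is automatic, and an automaton for it can be computed. The truth of first-order sentences over automatic relations is decidable.*

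We write $U_k(\mathcal L)$ for the class of unions of at most $k$ members of $\mathcal L$, including the empty union. It is effectively automatic, with convolutions of indices as its indices.

**Definition 2.** (Based on [5, 8, 10].) A *text* for $L$ is an infinite sequence whose entries are all the members of $L$ and possibly a pause symbol $\#$. A *learner* starts with a fixed memory $\mathit{mem}_0$. It repeatedly maps its memory and the next entry of the text to a new memory and a hypothesis. Memories are words. A hypothesis is an index in a fixed automatic class or the symbol ?, which leaves the previous hypothesis in force.

(a) The learner *learns* $L$ if its hypotheses converge to an index for $L$ on every text for $L$. It learns a class if it learns every member.

(b) It is *automatic* if its update function is automatic. No memory bound is imposed.

(c) It is *word length memory bounded* if its memory is never longer than the longest datum seen plus a constant.

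(d) It is *consistent* if its hypothesis always contains the data seen, and *confident* if it converges on every text.

A *tell-tale* for $L$ in $\mathcal C$ is a finite $F\subseteq L$ such that no $L'\in\mathcal C$ satisfies $F\subseteq L'\subsetneq L$. The *tell-tale condition* says that every member of $\mathcal C$ has one. A class has *finite elasticity* if there are no words $w_0,w_1,\dots$ and members $L_1,L_2,\dots$ with $\{w_0,\dots,w_{i-1}\}\subseteq L_i$ and $w_i\notin L_i$ for all $i\ge1$. This holds, in particular, if every word lies in only finitely many members.

**Fact 3 (Angluin [1], Wright [13, 15]).** *A class which is learnable by any learner satisfies the tell-tale condition. If $\mathcal L$ has finite elasticity, then every $U_k(\mathcal L)$ has finite elasticity and satisfies the tell-tale condition.*

For an automatic class the tell-tale condition is first-order, since one may take $F$ to consist of all members of $L$ up to some length. Hence it is decidable.

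**Definition 4.** Let $S$ be a finite set of words.

(a) $S$ is *split* if $S=\{u_1v_1,\dots,u_Nv_N\}$, where the $u_i$ are pairwise distinct and of equal length, and the $v_i$ are pairwise distinct.

(b) $S$ is *free* for a class $\mathcal C$ if for every $x\in S$ there is a $W\in\mathcal C$ with $S-W=\{x\}$.

(c) $\mathcal L$ is *narrow* if the split sets which are free for $U_2(\mathcal L)$ have bounded size.

Both being split and being free are inherited by subsets.

**Example 5.** (a) Every class over a unary alphabet is narrow, since split sets have at most one element. Its free sets can nevertheless be arbitrarily large.

(b) Let $\Sigma=\{0,1\}$ and $H_{i,n}=\Sigma^i0\Sigma^{n-i-1}$ for $i<n$. The class of these languages is not narrow. Indeed, the words $(0^i10^{N-i-1})^2$ with $i<N$ form a split set, and $H_{i,2N}$ omits exactly the $i$-th of them.

**Lemma 6.** *For all $k$ and $m$, every sufficiently large set which is free for $U_k(\mathcal L)$ contains words $x_1,\dots,x_m$ for which there are $A_j,B_j\in U_1(\mathcal L)$ with*
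$$x_i\in A_j\ \ (i<j),\qquad x_i\in B_j\ \ (i>j),\qquad x_j\notin A_j\cup B_j .$$
*Consequently, for each $k\ge2$, $\mathcal L$ is narrow iff the split sets which are free for $U_k(\mathcal L)$ have bounded size.*

**Proof.** Enumerate the set. Write the union which omits only $x_j$ as $W_{j,1}\cup\dots\cup W_{j,k}$, with all parts in $U_1(\mathcal L)$. Colour $i<j$ by a pair $(r,r')$ with $x_i\in W_{j,r}$ and $x_j\in W_{i,r'}$. On a homogeneous subset given by Ramsey's theorem, put $A_j=W_{j,r}$ and $B_j=W_{j,r'}$. This subset is free for $U_2(\mathcal L)$. □

## 3 Learning Unions from Narrow Classes

The learner will store a subset of the data which lies in the same languages as all of the data. This subset can be large, but it can be coded by one short word.

**Lemma 7.** *For every $r$ there is an automatic family $\{S_c:c\in\Delta^*\}$ of finite sets with the following property. If $S$ is finite, has no split subset of size greater than $r$, and has only words of length at most $n$, then $S=S_c$ for some $c$ with $|c|\le n+1$.*

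**Proof.** Fix $t$. Choose a maximal collection $u_1v_1,\dots,u_sv_s$ in $S$ with distinct $u_i$ of length $t$ and distinct $v_i$. Then $s\le r$. By maximality, every $uv\in S$ with $|u|=t$ has $u$ among the $u_i$ or $v$ among the $v_i$. So there are at most $w=r+2^r$ different residuals $\{v:uv\in S\}$ with $|u|=t$.

Number the residuals of each level $t$ by numbers from $1$ to $w$, giving the number $1$ to the only residual of level $0$. Let the letter $c(t)$ record which residuals of level $t$ contain the empty word, and how each letter of $\Sigma$ leads from the residuals of level $t$ to those of level $t+1$. This needs only a finite alphabet $\Delta$.

For any $c\in\Delta^*$, let $S_c$ consist of the words $x$ with $|x|<|c|$ which lead from the number $1$ to a number marked in $c(|x|)$. A finite automaton checks this on $\mathrm{conv}(c,x)$. □

**Proposition 8.** *Let $\mathcal C$ be an automatic class whose split free sets have bounded size. Then there is a consistent, word length memory bounded automatic learner which learns every member of $\mathcal C$ that has a tell-tale in $\mathcal C$. If $\mathcal C$ has finite elasticity, then this learner is also confident.*

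**Proof.** Let $r$ be the bound and take the family from Lemma 7. For a set $S$, let $V(S)=\{W\in\mathcal C:S\subseteq W\}$.

The memory is a code $c$, initially the empty word, which codes $\emptyset$. Pauses do not change it. On a datum $x$, the new memory is the length-lexicographically least $c'$ such that
$$S_{c'}\subseteq S_c\cup\{x\}\quad\text{and}\quad V(S_{c'})=V(S_c\cup\{x\}).$$
To see that $c'$ exists, take a minimal $S\subseteq S_c\cup\{x\}$ with $V(S)=V(S_c\cup\{x\})$. For each $y\in S$, some language contains $S-\{y\}$ but not $S$. Thus $S$ is free, and Lemma 7 supplies a code for it.

By induction, $S_c$ is a subset of the data seen, and $V(S_c)$ consists of exactly the languages which contain those data. Lemma 7 also gives the memory bound.

The hypothesis is the length-lexicographically least index of an inclusion-minimal member of $V(S_c)$. If there is no minimal member, it is an additional index for $D$. The learner is consistent, and it is automatic by Fact 1.

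Suppose that the text is for a language $W\in\mathcal C$ with a tell-tale. Once the tell-tale has appeared, $W$ is minimal in $V(S_c)$. Each index below the least index of $W$ denotes either a proper superset of $W$, which is not minimal, or a language which eventually leaves $V(S_c)$. So the learner converges to an index for $W$.

Finally, the hypothesis depends only on $V(S_c)$. Under finite elasticity this set shrinks only finitely often on any text. □

Together with Lemma 6, this gives the following result, which needs no assumption about singletons.

**Theorem 9.** *If $\mathcal L$ is a narrow automatic class and $U_k(\mathcal L)$ satisfies the tell-tale condition, then $U_k(\mathcal L)$ has a consistent, word length memory bounded automatic learner. If $\mathcal L$ has finite elasticity, the learner is also confident.*

## 4 Classes Which Are Not Narrow

We first fix some terminology, which is also used in Section 5. Consider an automatic relation between words $x$ and indices $\alpha$ of equal length. If it holds, we say that $\alpha$ *accepts* $x$, and otherwise that $\alpha$ *rejects* $x$. There are a morphism $\mu$ from convolutions to a finite monoid $Q$ and a set $P\subseteq Q$ such that $\alpha$ accepts $x$ iff $\mu(x,\alpha)\in P$. We call $\mu(x,\alpha)$ the *type* of the pair.

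An automatic class gives such a relation if words and indices may be padded at the end by any number of symbols $\diamond$. A string which is not a padded index denotes the empty language. A string which is not a padded word belongs to no language. With these conventions, indices may be cut and pasted freely.

A *system* is a sequence of *rows* $(x_i,\alpha_i)$ whose components all have the same length $n$. Let $\mathrm{rel}(i,j)\in\{<,=,>\}$ be the order relation of $i$ to $j$. A system is *uniform* on an interval of positions if the type of $(x_i,\alpha_j)$ on that interval depends only on $\mathrm{rel}(i,j)$. If no interval is named, $[0,n)$ is meant.

A system is *uniform at the cut $t$* if it is uniform on $[0,t)$ and on $[t,n)$. We then write $\sigma_a$ and $\tau_b$, for $a,b\in\{<,=,>\}$, for its types on these two intervals. By Ramsey's theorem, a sufficiently large system has a large subsystem which is uniform on any given intervals. The size required depends only on $Q$, the number of intervals and the size wanted.

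**Lemma 10.** *If the automatic class $\mathcal L$ is not narrow, then one of the following statements holds. In each, the $u_i$ are distinct and of equal length, the $v_h$ are distinct, and all words $u_iv_h$ lie in $D$.*

(A) *For every $N$ there are $u_1,\dots,u_N$ and $v_1,\dots,v_N$ such that, for all $j$ and $l$, some $W\in U_2(\mathcal L)$ omits $u_jv_l$ and contains $u_iv_h$ whenever $i<j$ or $h<l$.*

(B) *For every $N$ there are $v_1,\dots,v_N$ with the following property. For every $m$ there are $u_1,\dots,u_m$ such that, for each $j$, some $W\in U_2(\mathcal L)$ contains $u_iv_h$ exactly when $i\ne j$.*

(C) *For every $N$ there are $u_1,\dots,u_N$ with the following property. For every $m$ there are $v_1,\dots,v_m$ such that, for each $l$, some $W\in U_2(\mathcal L)$ contains $u_iv_h$ exactly when $h\ne l$.*

**Proof.** Lemma 6 gives arbitrarily large split sets of words $x_i=u_iv_i$ with indices $\alpha_j$ for $A_j$ and $\beta_j$ for $B_j$. Pad everything to a common length. Pass to rows on which both $(x_i,\alpha_i)$ and $(x_i,\beta_i)$ are uniform at the cut $|u_i|$. There are finitely many types, so we may assume that the same types occur for all sizes.

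We may therefore combine the left halves from a system with $2m+1$ rows and the right halves from a system with $2m'+1$ rows, for any $m$ and $m'$. Let $\sigma,\tau$ be the types for the indices $\alpha_j$, and put $F(a,b)=1$ if $\sigma_a\tau_b\in P$ and $F(a,b)=0$ otherwise. The index made of the left half of $\alpha_j$ and the right half of $\alpha_l$ accepts $u_iv_h$ iff $F(\mathrm{rel}(i,j),\mathrm{rel}(h,l))=1$. We know that $F(<,<)=1$ and $F(=,=)=0$.

Consider the grid of words $u_iv_h$ with $i$ and $h$ even. Call $i$ the line and $h$ the column of such a word. The whole grid lies in $D$, because $F(<,<)=1$. At least one of three cases occurs.

1. $F(<,b)=1$ and $F(a,b)=0$ for some $b\in\{<,>\}$ and $a\in\{=,>\}$. Given a line $j$, take the left half of $\alpha_j$ if $a$ is $=$, and of $\alpha_{j-1}$ otherwise. Take the right half of the last index if $b$ is $<$, and of the first otherwise. The resulting language contains all lines before $j$ and is disjoint from line $j$.
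2. $F(a,<)=1$ and $F(a,b)=0$ for some $a\in\{<,>\}$ and $b\in\{=,>\}$. In the same way, for each column $l$, some language contains all earlier columns and is disjoint from column $l$.
3. The only zero of $F$ is $F(=,=)$. Then each point of the grid is the only point omitted by some language.

Indeed, suppose that cases 1 and 2 both fail. The failure of case 1 gives $F(=,<)=F(>,<)=1$. The failure of case 2 then gives $F(a,b)=1$ for $a\in\{<,>\}$ and all $b$. Using case 1 again gives $F(=,>)=1$.

The same three cases arise for the indices $\beta_j$, with later lines and columns in place of earlier ones. If case 3 occurs for either kind of index, then (A) holds. Otherwise, form the union of one language of each kind. If case 1 occurs for both kinds, this gives (B). If case 2 occurs for both, it gives (C). In the mixed cases it gives (A), after reversing the order of the lines or of the columns. □

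**Theorem 11.** *If the automatic class $\mathcal L$ is not narrow, then no automatic learner learns all the languages $W$ and $W\cup\{z\}$ with $W\in U_2(\mathcal L)$ and $z\in D$.*

**Proof.** Suppose that $M$ does. We may assume that its memory includes its latest hypothesis other than ?. If two finite sequences lead to the same memory, then $M$ has the same limit on any common continuation. It suffices to find two such sequences and a continuation which turns them into texts for different languages of the above form.

Take a deterministic automaton with $q$ states which recognises the convolutions of old memory, datum and new memory, with arbitrary padding. By the pumping lemma, the new memory is at most $q$ symbols longer than the longer of the old memory and the datum. Let $d$ be the size of the memory alphabet, including $\diamond$. After $s$ data of length at most $n$, the memory has length at most $n+|\mathit{mem}_0|+qs$.

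Fix $N>qd^q$ and apply Lemma 10. Let $t$ be the length of the $u_i$. The *trace* of a sequence of $s$ data is the list of states which the automaton reaches after $t$ symbols in the $s$ updates. There are at most $q^s$ traces.

Suppose that two sequences have the same trace. Form the *crossed sequence*, whose data take their first $t$ symbols from the first sequence and their remaining symbols from the second. The accepting runs can be pasted together at position $t$. So, by induction on $s$, the padded memory after the crossed sequence agrees before $t$ with the memory after the first sequence, and from $t$ on with the memory after the second.

*Case (A).* There are $N^s$ sequences of $s$ words of the form $u_iv_{N+1-i}$. If $n$ bounds the lengths in the grid, there are at most $q^sd^{\,n+|\mathit{mem}_0|+qs}$ pairs of a trace and a final memory. For large $s$, two different sequences agree in both. Their crossed sequence then leads to the same memory as well.

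After exchanging the two sequences if necessary, the crossed sequence contains a word $u_jv_l$ with $j+l>N+1$. Choose such a word $z$ with $j+l$ maximal, and take $W$ from (A). It omits $z$ and contains every other $u_iv_h$ with $i+h\le j+l$. Appending a text for $W$ turns the first sequence into a text for $W$, and the crossed sequence into a text for $W\cup\{z\}$.

*Case (B).* Consider the $N^m$ sequences $u_1v_{f(1)},\dots,u_mv_{f(m)}$. Crossing two of them gives the second. Hence two with the same trace lead to memories which agree before $t$. The remaining part of the memory has length at most $e+qm$, where $e=|\mathit{mem}_0|+\max_h|v_h|$ does not depend on $m$. So there are at most $q^md^{\,e+qm}$ final memories.

For large $m$, two different sequences lead to the same memory. Suppose that their $j$-th words are $z\neq z'$, and take $W$ for $j$ from (B). Appending a text for $W$ gives texts for the different languages $W\cup\{z\}$ and $W\cup\{z'\}$.

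*Case (C).* Consider the $N^m$ sequences $u_{f(1)}v_1,\dots,u_{f(m)}v_m$. Crossing two of them gives the first, so the trace determines the memory from $t$ on. There are at most $q^md^t$ final memories, and $t$ does not depend on $m$. The argument ends as in case (B). □

## 5 Deciding Narrowness

For each fixed size, the existence of a split free set is a first-order statement. To treat all sizes at once, we replace arbitrary configurations by ones which a single word can encode.

**Definition 12.** Let $\Omega$ be a nonempty subset of $\{<,>\}$.

(a) A system is *$\Omega$-separated* if each $\alpha_j$ rejects $x_j$ and accepts every $x_i$ with $\mathrm{rel}(i,j)\in\Omega$. Its words are then pairwise distinct.

(b) A system is *twisted* if it is uniform at a cut where $\sigma_<\tau_<$ and $\sigma_>\tau_>$ lie in $P$, but at least one of $\sigma_<\tau_>$ and $\sigma_>\tau_<$ does not.

(c) Words $y_1,\dots,y_m$ of length $n$ form a *staircase* if there are cuts $0=t_0<t_1<\dots<t_m\le n$ and words $w,w'$ such that $y_i$ agrees with $w$ on $[0,t_{i-1})$ and with $w'$ on $[t_i,n)$. The reverse of such a sequence is also called a staircase.

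A subsequence of a staircase is a staircase.

**Lemma 13.** *Fix $\mu$, $P$, $\Omega$ and $m$. For every sufficiently large $\Omega$-separated system, one of the following holds.*

(a) *There is an $\Omega$-separated system with $m$ rows, of the same word length, whose words form a staircase. At each position, each of its words agrees with some word of the given system.*

(b) *$\Omega=\{<,>\}$ and there is a twisted system with $m$ rows.*

**Proof.** Assume $m\ge4$. We choose $K$ large in terms of $m$ and $Q$, and take the given system much larger than $K$. None of the sizes depends on the word length $n$. We may assume that the system is uniform.

Let $X$ be a set of at least two rows which is uniform at $t$. Say that $X$ *fails at $t$ with* $o\in\Omega$ if $\sigma_=\tau_o\notin P$. Say that $X$ is *good at $t$* if it is uniform at $t$ and fails with no $o\in\Omega$. Thus, for $X$ uniform at $t$, goodness means that $\alpha_j$ accepts $x_j[0,t)\,x_i[t,n)$ whenever $i,j\in X$ and $\mathrm{rel}(i,j)\in\Omega$. Goodness and failure pass to subsets with at least two rows.

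Every $X$ is good at $0$, and none is good at $n$. For a set $X$ of $K$ rows, let $c(X)<n$ be the last cut at which $X$ is good.

*Step 1: ordering the cuts.* By Ramsey's theorem, we may assume that the comparison of $c(X)$ with $c(X')$ has the same outcome whenever all rows of $X$ precede all rows of $X'$.

The outcome cannot be equality. Otherwise, after discarding the last $K$ rows, $c$ has a constant value $t$. Choose $K$ rows which are uniform at $t+1$ and whose words have the same letter at position $t$. For these rows,
$$x_j[0,t+1)\,x_i[t+1,n)=x_j[0,t)\,x_i[t,n).$$
They are good at $t$, and hence also at $t+1$, a contradiction.

The lemma is invariant under reversing the rows and exchanging $<$ with $>$. So we may assume that $c(X)<c(X')$ whenever $X$ precedes $X'$.

*Step 2: making the cuts homogeneous.* Divide the rows into consecutive groups $X_1,X_2,\dots$ of size $K$. Put $t_h=c(X_h)$, keep one row of $X_h$, and give it the number $h$. The cuts $t_h$ increase. A set $X$ of $K$ kept rows has $c(X)<t_h$ if all its numbers are below $h$, and $c(X)>t_h$ if all are above $h$.

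Apply Ramsey's theorem to sets of $K+1$ numbers, discard the last $K+1$ numbers of the homogeneous set, and renumber. In this way we obtain two further properties.

(H1) The type of $(x_i,\alpha_j)$ on each of $[0,t_h)$, $[t_h,t_l)$ and $[t_l,n)$ depends only on the relative order of the numbers involved.

(H2) For $h\notin X$, whether $c(X)>t_h$ depends only on how many members of $X$ lie below $h$.

By (H1), the rows below $h$ are uniform at $t_h$, with types which do not depend on $h$. They fail at $t_h$, since any $K$ of them satisfy $c(X)<t_h$. The rows above $h$ are also uniform at $t_h$, and they are either good for all $h$ or fail for all $h$.

*Step 3: the staircase.* We shall choose $o\in\Omega$, cuts $g_1<b_1\le g_2<\dots\le g_m<b_m$, and rows $f,p,p',r_1,\dots,r_m$ with $\mathrm{rel}(p,p')=o$. Put
$$y_i=x_f[0,g_i)\;x_{r_i}[g_i,b_i)\;x_p[b_i,n),\qquad 
\beta_i=\alpha_f[0,g_i)\;\alpha_{r_i}[g_i,b_i)\;\alpha_{p'}[b_i,n).$$
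The $y_i$ form a staircase. On the successive intervals determined by $g_i,b_i,g_j,b_j$, the pair $(y_i,\beta_j)$ uses the following pairs of rows:
$$\begin{array}{ll}
i<j:&(f,f),\ (r_i,f),\ (p,f),\ (p,r_j),\ (p,p');\\
i=j:&(f,f),\ (r_i,r_i),\ (p,p');\\
i>j:&(f,f),\ (f,r_j),\ (f,p'),\ (r_i,p'),\ (p,p').
\end{array}$$
The choices will ensure the following.

(∗) For all $i,j$ there are cuts $g<b$ and a set of $m$ rows which is uniform on $[0,g)$, $[g,b)$ and $[b,n)$, with types $\sigma$, $\rho$ and $\tau$ respectively. This set is good at $g$ and fails at $b$ with $o$, and
$$\mu(y_i,\beta_j)=\sigma_=\,\rho_{\mathrm{rel}(i,j)}\,\tau_o .$$

*Case 1: the rows above $h$ are good at $t_h$.* Choose $o$ such that the rows below $h$ fail with $o$. Let
$$\{p,p'\}=\{1,2\},\quad r_i=2i+2,\quad g_i=t_{2i+1},\quad b_i=t_{2i+3},\quad f=2m+4 .$$
For the set in (∗), take $m$ rows strictly between two distant numbers $h<l$, with $g=t_h$ and $b=t_l$.

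By (H1), the first and last entries of each line of the table contribute $\sigma_=$ and $\tau_o$. Each middle entry has the same order pattern as $(r_i,r_j)$, relative to the numbers of the endpoints of its interval. So the middle entries together contribute the type of $(x_{r_i},\alpha_{r_j})$ on $[g_{\min(i,j)},b_{\max(i,j)})$. By (H1) this is $\rho_{\mathrm{rel}(i,j)}$.

*Case 2: the rows above $h$ fail at $t_h$.* The inequality $c(X)>t_h$ is true if no member of $X$ lies below $h$, and false if all do. By (H2), there is an $e$ such that it is true if $e-1$ members lie below $h$, and false if $e$ do.

Fix all members of $X$ except the $e$-th, leaving a long stretch of numbers in which the $e$-th member $h$ can vary. At least $(K-1)/2$ of the fixed rows lie on the same side of this stretch; let $Z$ be their set. There is one $o$ with which $Z$ fails at every cut $t_l$ of the stretch.

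For $h$ in the interior of the stretch, $t_{h-1}<c(X)\le t_{h+1}$. The set $Z$ is good at $c(X)$, so the second inequality is strict. Let $h$ run through every second number of the stretch, and take $c(X)$ and $t_{h+1}$ as the cuts $g_i$ and $b_i$. Then $Z$ is good at all $g_i$ and fails with $o$ at all $b_i$.

Since $K$ is large, we can shrink $Z$ to $m$ rows which are uniform on all intervals with endpoints among $0,g_1,b_1,\dots,g_m,b_m,n$. Let $p,p'$ be its two lowest rows, in the order given by $o$. Let $f$ be its highest row, and let all $r_i$ be one further row of $Z$. Every middle entry of the table is now a pair from $Z$ with order relation $\mathrm{rel}(i,j)$. So (∗) holds for $Z$, with $g=g_{\min(i,j)}$ and $b=b_{\max(i,j)}$.

*Step 4: conclusion.* In (∗), failure at $b$ gives $\sigma_=\rho_=\tau_o\notin P$, so $\beta_i$ rejects $y_i$. Goodness at $g$ gives $\sigma_=\rho_a\tau_a\in P$ for all $a\in\Omega$. In particular, $\beta_j$ accepts $y_i$ if $\mathrm{rel}(i,j)=o$.

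Thus (a) holds, unless $\Omega=\{<,>\}$ and in some instance of (∗) we have $\sigma_=\rho_a\tau_o\notin P$ for the other element $a$ of $\Omega$. In that event, take the $m$ rows of this instance and replace their parts on $[0,g)$ by those of a single one of them. The resulting system is twisted at the cut $b$. □

The next corollary allows a side condition, expressed by the morphism $\mu$, to be preserved.

**Corollary 14.** *Fix $\mu$, an automatic relation $R$ on words of equal length, a one-element set $\Omega$ and a number $m$. Let a sufficiently large system be $\Omega$-separated for $R$, and suppose that $\mu(x_i,\delta)=\nu$ for a fixed $\delta$ and all $i$. Then there is a system with $m$ rows, $\Omega$-separated for $R$, whose words $y_i$ form a staircase and satisfy $\mu(y_i,\delta)=\nu$.*

**Proof.** Apply Lemma 13, with $m+1$, to the rows $(\mathrm{conv}(x_i,\delta),\alpha_i)$ and the relation "$R(x,\alpha)$ and $\mu(x,\delta)=\nu$". The track $\delta$ is unchanged in the new words. All of them except possibly the first or the last are accepted by some index, and so satisfy the side condition. Discard the exceptional row. □

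Call two staircases $y_1,\dots,y_m$ and $z_1,\dots,z_{m'}$ a *certificate* if each consists of distinct strings over $\Sigma\cup\{\diamond\}$ and the following holds. For all $j,l$, some $W\in U_4(\mathcal L)$ omits $y_jz_l$ and contains every $y_iz_h$ with $i<j$ and $h<l$, and every $y_iz_h$ with $i>j$ and $h>l$. The *size* of the certificate is $\min(m,m')$.

**Proposition 15.** *An automatic class $\mathcal L$ is not narrow iff it has arbitrarily large certificates.*

**Proof.** In a certificate of size at least two, every $y_iz_i$ belongs to some language and is therefore a padded word. These words form a free set for $U_4(\mathcal L)$. At most one $z_i$ consists only of padding, and after discarding it the set is split. By Lemma 6, large certificates show that $\mathcal L$ is not narrow.

For the converse, suppose that $\mathcal L$ is not narrow. From now on, $\mu$ and $P$ describe the class $U_2(\mathcal L)$.

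*Case 1: there are arbitrarily large twisted systems.* Take one with $2N+1$ rows. At its cut, write its words as $u_iv_i$ and its indices as $\beta_i\gamma_i$. Reversing the rows if necessary, assume $\sigma_<\tau_>\notin P$.

The rows $(u_{2i},\beta_{2i+1})$ are $\{>\}$-separated for the relation $\mu(u,\beta)\tau_>\in P$. For $\delta=\beta_{2N+1}$ we have $\mu(u_{2i},\delta)=\sigma_<$. Corollary 14 gives a $\{>\}$-separated system $(y_i,\beta'_i)$ for this relation, whose words form a staircase and satisfy $\mu(y_i,\delta)=\sigma_<$.

Likewise, the rows $(v_{2h},\gamma_{2h-1})$ are $\{<\}$-separated for the relation $\sigma_<\mu(v,\gamma)\in P$. For $\delta'=\gamma_1$ we have $\mu(v_{2h},\delta')=\tau_>$. We obtain a $\{<\}$-separated system $(z_h,\gamma'_h)$ whose words form a staircase and satisfy $\mu(z_h,\delta')=\tau_>$.

The index $\beta'_j\delta'$ accepts $y_iz_h$ for $i>j$ and rejects it for $i=j$. The index $\delta\gamma'_l$ accepts $y_iz_h$ for $h<l$ and rejects it for $h=l$. The unions of these languages show that the two staircases form a certificate. Its size grows with $N$.

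*Case 2: twisted systems have bounded size.* Consider two uniform systems of the same size, a left one with types $\sigma_a$ and a right one with types $\tau_b$. Call this pair *admissible* if each system has distinct words and
$$\sigma_a\tau_b\in P\quad(a,b\in\{<,>\}),\qquad \sigma_=\tau_=\notin P .$$
There are arbitrarily large admissible pairs. To obtain one, take a large split free set together with its witnessing indices, and make it uniform at its cut. It is too large to be twisted, so its two halves are admissible.

We claim that a sufficiently large admissible pair yields an admissible pair of any prescribed size in which the left words form a staircase and the right words are a subsequence of the old right words.

Suppose first that $\sigma_a\tau_=\notin P$ for some $a\in\{<,>\}$. Let $\delta$ be the last left index if $a$ is $<$, and the first otherwise. All other left words $u_i$ satisfy $\mu(u_i,\delta)=\sigma_a$. The rows $(u_i,u_i)$ are $\{<\}$-separated for the relation of inequality. Corollary 14 gives a staircase of distinct words $y_i$ with $\mu(y_i,\delta)=\sigma_a$. Use $\delta$ as every left index. All three left types are now $\sigma_a$, and the pair is admissible.

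Otherwise, let
$$P'=\{\nu\in Q:\ \nu\tau_b\in P\text{ for all }b\in\{<,=,>\}\}.$$
The left system is $\{<,>\}$-separated for $P'$, so Lemma 13 applies. A twisted system for $P'$ has a mixed product $\nu$ with $\nu\tau_b\notin P$ for some $b$. Appending one fixed word and index of type $\tau_b$ to all its rows makes it twisted for $P$. Hence alternative (b) of the lemma is impossible for large sizes.

We thus obtain a large system, $\{<,>\}$-separated for $P'$, whose words form a staircase. Make it uniform, with types $\sigma'_a$. Then $\sigma'_<,\sigma'_>\in P'$, and $\sigma'_=\tau_b\notin P$ for some $b$. If $b$ is $=$, the new pair is admissible. If not, replace all right indices by the last or the first one, as appropriate, and discard its row, so that all three right types become $\tau_b$. Again the pair is admissible. This proves the claim.

The same argument works with left and right exchanged, by multiplying on the other side. Applying both versions gives arbitrarily large admissible pairs in which both sequences of words are staircases. Such a pair is a certificate: for $W$, join the $j$-th left index to the $l$-th right index. □

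**Theorem 16.** *It is decidable whether a given automatic class is narrow.*

**Proof.** A staircase is coded by the convolution of $w$, $w'$ and the word made of the factors $y_i[t_{i-1},t_i)$, with a mark at the end of each factor and one bit for the order. A pair of staircases is coded by concatenating two such codes, written in disjoint alphabets.

The string $y_iz_h$ is an automatic function of this code and the positions of the two relevant marks. So the property of coding a certificate is first-order definable from automatic relations. By Fact 1, we can compute a deterministic automaton for the codes of certificates.

There are arbitrarily large certificates iff some accepting path of this automaton passes through a cycle which reads a mark of the first staircase and through a cycle which reads a mark of the second. This can be checked, and Proposition 15 completes the proof. □

## 6 The Characterisation and Pattern Languages

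**Theorem 17.** *Let $\mathcal L$ be an automatic class which contains all singletons, and let $k\ge3$. The following are equivalent.*

(a) *$U_k(\mathcal L)$ has an automatic learner.*

(b) *$U_k(\mathcal L)$ has a consistent, word length memory bounded automatic learner.*

(c) *$U_k(\mathcal L)$ satisfies the tell-tale condition and $\mathcal L$ is narrow.*

*Whether they hold is decidable from $k$ and automata for $\mathcal L$.*

**Proof.** Clearly (b) implies (a). All languages in Theorem 11 belong to $U_3(\mathcal L)$, so (a) implies (c) by that theorem and Fact 3. Theorem 9 shows that (c) implies (b). The tell-tale condition is decidable by Fact 1, and narrowness is decidable by Theorem 16. □

**Corollary 18.** *Let $\mathcal L$ be an automatic class which contains all singletons, and suppose that $U_3(\mathcal L)$ is automatically learnable. Then every $U_k(\mathcal L)$ which is learnable by any learner is automatically learnable. If $\mathcal L$ has finite elasticity, then every $U_k(\mathcal L)$ has a consistent, confident and word length memory bounded automatic learner.*

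**Proof.** By Theorem 17, $\mathcal L$ is narrow. Apply Fact 3 and Theorem 9. □

The class $\mathcal P_n$ consists of the languages $uR$, where $u\in\Sigma^*$ and $R$ ranges over a fixed finite set of regular languages [5, Definition 8]. The following application therefore answers the question at the end of [5], for every alphabet.

**Proposition 19.** *Let $\mathcal R$ be a finite set of regular languages and let $\mathcal L=\{uR:u\in\Sigma^*,R\in\mathcal R\}$. Then every $U_k(\mathcal L)$ has a consistent, confident and word length memory bounded automatic learner.*

**Proof.** The class is automatic, and every word lies in only finitely many members. By Fact 3 and Theorem 9, it suffices to bound the free sets of $U_2(\mathcal L)$.

A large free set gives, by Lemma 6 and the pigeonhole principle, words $x_1,\dots,x_{2m-1}$ with $m$ large, $A_j=u_jR$ and $B_j=u'_jR'$, for fixed $R,R'\in\mathcal R$. Let $w$ be the longest common prefix of $x_1,\dots,x_m$, and let $w'$ be that of $x_m,\dots,x_{2m-1}$. Both are prefixes of $x_m$. Reversing the order if necessary, assume that $w'$ is a prefix of $w$.

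For $j<m$, the word $u'_j$ is a prefix of $w'$, so $w=u'_js_j$ for some $s_j$. Write $x_i=wz_i$ for $i\le m$. Then $s_jz_j\notin R'$, whereas $s_jz_i\in R'$ for $j<i\le m$. So $z_1,\dots,z_m$ have different images in the finite syntactic monoid of $R'$. This bounds $m$. □

The next example shows that learnability of the unions of two languages does not in general extend to three, even for simple pattern languages.

**Example 20.** Let $\Sigma=\{0,1\}$. Let $\mathcal L$ consist of all singletons and all languages $A_j=0^j\Sigma^*$ and $B_l=\Sigma^l\Sigma^*$. Every word lies in finitely many members, so all $U_k(\mathcal L)$ satisfy the tell-tale condition.

The words $x_i=0^i1^{N-i}\cdot1^{N+1-i}$ with $1\le i\le N$ form a split set, and $A_{j+1}\cup B_{2N+2-j}$ omits exactly $x_j$. Hence $U_3(\mathcal L)$ has no automatic learner.

On the other hand, $U_2(\mathcal L)$ has one. Let $\mathcal C$ be the subclass obtained by allowing no union of an $A_j$ with a $B_l$. Each member of $\mathcal C$ consists of a member of one of the two chains, or the empty set, together with at most two words. In a free set for $\mathcal C$, consider the words whose witnesses use a given chain. The smallest chain member used omits all these words, so there are at most three of them. Thus free sets have size at most six, and Proposition 8 gives a learner for $\mathcal C$.

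The remaining languages are the $A_j\cup B_l$ with $1\le j\le l-2$. In addition to running the learner for $\mathcal C$, store the two shortest data in $0^*$ and the two shortest in $1^*$. If they are $0^j,0^{j+1},1^l,1^{l+1}$ with $1\le j\le l-2$, conjecture $A_j\cup B_l$. Otherwise follow the learner for $\mathcal C$.

The remaining languages pass this test in the limit, with the correct $j$ and $l$. No member of $\mathcal C$ does. A finite member has too few words, and $A_i\cup\{z\}$ with $i\ge1$ has at most one word in $1^*$. For $B_i\cup\{z\}$, which covers the case of $A_0=B_0$, passing the test would force $l\le i$ and give two words shorter than $i$.

**Remark 21.** The assumption about singletons cannot be dropped from Theorem 17. The class of Example 5(b) is not narrow. However, a word with exactly one $0$ belongs to exactly one language $H_{i,n}$, and each of these languages contains exactly one such word. An automatic learner can therefore learn the unions of at most $k$ of them by storing the at most $k$ data of this form.

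## 7 Conclusion

For automatic classes containing all singletons, we characterised when the unions of at most $k\ge3$ members are automatically learnable. Exactly one condition has to be added to Angluin's. It is the same for all $k\ge3$, and it is decidable. Whenever these unions have an automatic learner, they have a consistent one with word length memory.

For unions of two languages, and for classes without singletons, narrowness together with the tell-tale condition is still sufficient, but narrowness is not necessary, and we give no characterisation. In particular, the negative result of [5] for unions of two languages is not a consequence of Theorem 17. We also leave open the complexity of deciding narrowness, and whether one can decide for a narrow class that the tell-tale condition holds for all $k$ simultaneously.
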